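# REGULARITY AND ERGODIC CONTROL OF DIFFUSIONS WITH ARBITRARY SWITCHING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a nondegenerate diffusion with locally bounded drift that switches among $N$ regimes by an arbitrary rule. The rates may be unbounded, discontinuous or reducible, and switches may be forced. Harnack and Hölder estimates cannot hold uniformly over such rules. We prove an estimate that takes their place: on a small cylinder of radius $r$, all harmonic functions bounded by one lie within $O(r^\gamma)$ of a single space of dimension at most $N$, with constants independent of the switching. For $N=1$ this is the Hölder estimate of Krylov and Safonov. The exponent $\gamma$ decays like a power of $N$, and an example in dimensions $d\ge3$ shows that such decay is necessary. For systems without drift we deduce a sharp Liouville theorem. Under a geometric Lyapunov condition we show that a Markov system has at most $N$ slow modes. Under the same condition and the usual hypotheses of dynamic programming, the ergodic control problem with bounded cost has a pathwise value, which is governed by at most $N$ constants.

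*AMS subject classifications:* 93E20, 60J60, 35K40, 35B53.

*Key words:* Switching diffusions, hybrid systems, Krylov–Safonov estimate, Liouville theorem, pathwise average cost.

## 1. Introduction

A switching diffusion is a process $Z(t)=(X(t),S(t))$ in $\mathbb R^d\times\mathcal S$, $\mathcal S=\{1,\dots,N\}$, in which the regime $S$ selects the coefficients of $X$, while $X$ drives the jumps of $S$. With a control $u(\cdot)$, the classical model is

$$dX(t)=b(X(t),S(t),u(t))\,dt+\sigma(X(t),S(t))\,dW(t),\tag{1.1}$$

$$P\big(S(t+h)=l\mid\mathfrak F_t\big)=\lambda_{S(t)l}(X(t),u(t))\,h+o(h),\qquad l\ne S(t).\tag{1.2}$$

Ghosh, Arapostathis and Marcus [13] showed how to minimize the long-run average cost of this model almost surely. Their rates are Lipschitz and form an irreducible matrix for every state and action. This gives a Harnack inequality, on which their analysis of the Hamilton–Jacobi–Bellman equations rests.

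Many hybrid systems violate these hypotheses. A permanent fault makes the rates reducible, a separation of time scales makes them arbitrarily large, and a relay switches without any rate at all. We ask what remains of the theory when nothing is assumed about the switching.

For a fixed Markov policy, the harmonic functions of the classical model solve a weakly coupled system

$$\partial_tf_k+\tfrac12\operatorname{tr}(a^kD^2f_k)+b^k\cdot Df_k+\sum_{l\ne k}\lambda_{kl}(f_l-f_k)=0,\qquad k\in\mathcal S.\tag{1.3}$$

Harnack and Hölder estimates for such systems are proved in [1], [5], [8], [12], and for systems with jumps in [6], [7]. Several of these works allow reducible coupling, but in all of them the constants depend on the size of the $\lambda_{kl}$. Example 2.1 shows that this dependence cannot be removed.

Our main result, Theorem 4.1, is an estimate of a different form in which the switching does not appear. Suppose that $X$ is uniformly nondegenerate and has bounded drift. Then for each $r\le1$ there are $m\le N$ points $\zeta_j$ of the cylinder $Q_r$, and harmonic functions $h_j$ bounded by $2$ on $Q_r$, such that every function $f$ harmonic in $Q_1$ satisfies

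$$\sup_{Q_r}\Big|f-\sum_{j=1}^m f(\zeta_j)h_j\Big|\le4\sqrt{N+1}\;r^{\gamma}\sup_{Q_1}|f|,\qquad\gamma=c_1(N+1)^{-\kappa}.\tag{1.4}$$

The constants $c_1$ and $\kappa$ depend only on the dimension and the bounds on the coefficients of $X$. The estimate and its method give three further results.

- Without drift, the entire harmonic functions of growth $O(R^a)$, $a<\gamma$, form a space of dimension at most $N$. If the process is also strong Markov, its tail $\sigma$-field consists of at most $N$ atoms. This is the counterpart for diffusions of the theorem of Blackwell and Cohn on finite nonhomogeneous chains [3], [9].
- Under a geometric Lyapunov condition, the semigroup of a Markov system is exponentially close to operators of rank at most $N$. The rate depends on the switching only through the constants in that condition.
- Under the same condition, for bounded costs and for classes of policies that permit dynamic programming, the finite-horizon, discounted and pathwise ergodic control problems have the same limiting value. The single optimal cost of [13] is replaced by at most $N$ constants.

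The proof of (1.4) replaces the oscillation of one function by the volume of an ellipsoid containing the range of $N+1$ functions. Above any point $x$ there are only $N$ states, so the values taken there miss a direction. A scalar estimate of Krylov–Safonov type [18], [19] turns the missing directions into a loss of volume.

Following a determinant across scales, and bounding a trace by the dimension of a fibre, are ideas from the work of Colding and Minicozzi [10] and Li [20]. Their arguments give dimension bounds of the form $CN$ with a structural constant $C$, whereas we need the exact count. The passage from compactness of value functions to a long-run value follows Renault [21] and Venel and Ziliotto [22]. There, and for diffusions in [4], compactness is assumed or comes from equicontinuity or nonexpansiveness. Here it comes from the finiteness of $\mathcal S$, and no continuity is needed.

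Section 2 gives two examples, and Section 3 describes the model. Section 4 proves the main estimate and the Liouville theorem. Ergodicity is treated in Section 5 and optimal control in Section 6. Section 7 concludes, and the Appendix proves two lemmas of linear algebra.

## 2. Two Motivating Examples

**Example 2.1.** Let $d\ge3$, $N=2$, and let $X$ be a Brownian motion. Take $\lambda_{21}=0$ and $\lambda_{12}(x)=\varepsilon^{-2}\chi(x/\varepsilon)$, where $\chi\ge0$ is smooth, compactly supported and not identically zero. The probability $f(x,k)$ of ever being in regime 2 is a bounded harmonic function. By scaling, $f(x,1)=U(x/\varepsilon)$, where $U$ is positive, independent of $\varepsilon$, and vanishes at infinity. Hence neither a modulus of continuity nor a Harnack inequality holds uniformly in $\varepsilon$.

Without switching, the indicators of the regimes are $N$ independent bounded harmonic functions. The next example shows that switching can produce $N+1$ independent harmonic functions that grow very slowly.

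**Example 2.2.** Let $d\ge3$, fix an integer $D\ge\max\{d,4\}$, and put $\Lambda=(D-2)/(d-2)$. For large $N$, choose unit vectors $v_1,\dots,v_N$ such that every direction is within an angle $\vartheta=CN^{-1/(d-1)}$ of one of them. Let $\Gamma_k$ be the closed cone of half-angle $2\vartheta$ about $v_k$. One may think of $\Gamma_k$ as the range of an antenna, and of $S$ as the antenna assigned to a user at $X$.

The states are the pairs $(x,k)$ with $x\notin\partial\Gamma_k$. Whenever $X$ reaches $\partial\Gamma_S$, the regime is reset to the index of the nearest $v_l$, taking the smallest index in a tie. Inside $\Gamma_S$, the process $X$ is a Brownian motion. Outside $\Gamma_S$ it has no drift, unit variance in the plane spanned by $X$ and $v_S$, and variance $\Lambda$ in the other $d-2$ directions. After the first switch, $X(t)\in\Gamma_{S(t)}$ forever.

In regime $k$ outside $\Gamma_k$, the coordinate along $v_k$ is a Brownian motion, and the distance from that axis is an independent Bessel process of dimension $D-1$. They therefore move as the corresponding coordinates of a Brownian motion in $\mathbb R^D$. In particular $X$ never reaches the origin. Since $X$ must turn through an angle $\vartheta$ between switches, the switching times do not accumulate.

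In $\mathbb R^D$, the complement of a cone of half-angle $2\vartheta$ carries a positive, axially symmetric harmonic function that vanishes on the boundary and is homogeneous of degree $a>0$. Here $a(a+D-2)$ is the first Dirichlet eigenvalue of the sphere with a cap removed. A test function rising linearly from 0 to 1 between the angles $2\vartheta$ and $4\vartheta$ gives

$$a\le C\vartheta^{D-3}\le C'N^{-(D-3)/(d-1)}.\tag{2.1}$$

Let $\psi_k$ be the same function of the two coordinates in $\mathbb R^d$, extended by zero to $\Gamma_k$, and put $h_k(x,l)=\psi_k(x)I\{l=k\}$. If $Z$ starts in regime $k$ outside $\Gamma_k$, then $h_k(Z(t))$ is $\psi_k(X(t))$ stopped at the first switch. Otherwise it vanishes identically. Thus $1,h_1,\dots,h_N$ are linearly independent harmonic functions of growth $O(R^a)$.

By the proof of Theorem 4.2 below, no estimate of the form (1.4) can hold with an exponent larger than $a$, whatever its constant. So the exponent must decay at least like a power of $N$, and that power must grow with the ellipticity ratio $\Lambda$.

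## 3. The Mathematical Model

Let $\mathcal Z\subset\mathbb R^d\times\mathcal S$ be a Borel set of permitted states. Functions on $\mathcal Z$ are extended by zero to $\mathbb R^d\times\mathcal S$ when needed. We write $B_R$ for the open ball of radius $R$ about the origin, and $\operatorname{avg}$ for a mean with respect to Lebesgue measure.

A *hybrid diffusion started at $(s,z)$* is an adapted $\mathcal Z$-valued process $Z(t)=(X(t),S(t))$, $t\ge s$, on some filtered probability space. Its paths are right continuous with left limits, $Z(s)=z$, and

$$dX(t)=b(t)\,dt+\sigma(t)\,dW(t)$$

with $b$ and $\sigma$ progressively measurable. No equation is imposed on $S$.

Fix $\nu\in(0,1]$ and $b_0\ge0$.

**Assumption 3.1 (on $B_R$).** *Whenever $X(t)\in B_R$, we have $\nu I\le\sigma(t)\sigma(t)'\le\nu^{-1}I$ and $|b(t)|\le b_0/R$.*

This assumption passes from $B_R$ to every smaller ball. Put

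$$I_R=(R^2/2,\,3R^2/4),\qquad K_R=I_R\times B_{R/2},$$

and let $\tau_r$ be the exit time of $X$ from $B_r$. The following known estimate concerns $X$ alone. We recall how it follows from its analytic form.

**Lemma 3.1.** *There are $c_0\in(0,1]$ and $\kappa\ge1$, depending only on $d,\nu,b_0$, with the following property. Let Assumption 3.1 hold on $B_R$, let $0\le s<R^2/4$, and let $\varphi:K_R\to[0,1]$ be Borel, extended by zero. Then, on the event $\{X(s)\in B_{R/2}\}$,*

$$\operatorname*{avg}_{t\in I_R}E\big[\varphi(t,X(t))\,I\{t<\tau_{3R/4}\}\bigm|\mathfrak F_s\big]\ge c_0\Big(\operatorname*{avg}_{K_R}\varphi\Big)^\kappa,$$

*where the exit time is counted from $s$.*

*Proof.* By scaling, let $R=1$. We use Krylov's lower bound for supersolutions [18], in the following form. Let $L=\partial_t+\frac12\operatorname{tr}(aD^2)+b\cdot D$ have measurable coefficients with $\nu I\le a\le\nu^{-1}I$ and $|b|\le b_0$. Suppose that $v\ge0$ is a bounded $C^{1,2}$ function with $Lv\le0$ in $[s,\frac34)\times B_{3/4}$, and that $Lv\le-1$ on a subset of $K_1$ of relative measure $\mu$. Then $v(s,\cdot)\ge c\mu^{\kappa'}$ on $B_{1/2}$, where $c,\kappa'>0$ depend only on $d,\nu,b_0$.

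First let $\varphi\in C_c^\infty(K_1)$, with mean $\mu>0$. Solve

$$\partial_tv+\inf_{a,b}\big\{\tfrac12\operatorname{tr}(aD^2v)+b\cdot Dv\big\}+\varphi=0\quad\text{in }(-1,\tfrac34)\times B_{3/4}$$

with zero terminal and lateral data, the infimum being over the coefficients just described. The solution is nonnegative, continuous up to the boundary and $C^{1,2}$ inside [17]. By Itô's formula,

$$E\Big[\int_s^{\tau_{3/4}}\varphi(t,X(t))\,dt\Bigm|\mathfrak F_s\Big]\ge v(s,X(s)).$$

A measurable choice of minimizers gives $Lv=-\varphi$ for some $L$ as above. The set $\{\varphi\ge\mu/2\}$ has relative measure at least $\mu/2$, so $v(s,\cdot)\ge c(\mu/2)^{\kappa'+1}$ on $B_{1/2}$. Krylov's $L^{d+1}$ estimate [16, Chap. 2] extends the inequality to Borel $\varphi$. $\square$

For integers $n>N$ we set, once and for all,

$$c_1=2^{-\kappa-3}c_0,\qquad\gamma_n=c_1\Big(1-\frac Nn\Big)^\kappa.\tag{3.1}$$

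In particular $\gamma_{N+1}=c_1(N+1)^{-\kappa}$.

## 4. Harmonic Functions of Hybrid Diffusions

Throughout this section, one hybrid diffusion is given for each $(s,z)\in[0,\infty)\times\mathcal Z$, with expectation $E_{s,z}$. The family need not be Markov. Let

$$Q_R=\{(t,x,k):0\le t<R^2,\ |x|<R,\ (x,k)\in\mathcal Z\}.$$

A bounded Borel function $f$ on $Q_R$, scalar or vector valued, is *harmonic* if

$$f(s,z)=E_{s,z}\,f\big(t\wedge\tau_r,Z(t\wedge\tau_r)\big)\tag{4.1}$$

whenever $z=(x,k)$, $|x|<r<R$ and $s\le t<R^2$.

*Remark 4.1.* This definition covers (1.3) with bounded measurable coefficients, uniformly elliptic $a^k$, and $\lambda_{kl}\ge0$. A corresponding process is obtained by joining weak solutions for the individual regimes at the times of a thinned Poisson clock. The Itô–Krylov formula then gives (4.1) for every bounded solution that belongs to $W^{1,2}_{d+1}$ on the smaller cylinders [16, Chap. 2]. The bound on the $\lambda_{kl}$ enters no constant below.

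The next lemma is the vector form of the decay of oscillation.

**Lemma 4.1.** *Let Assumption 3.1 hold on $B_R$, let $n>N$, and let $F:Q_R\to\mathbb R^n$ be harmonic with $|F|\le1$. Then there is an $n\times n$ matrix $M$ such that*

$$\det M\ge e^{n\gamma_n}\qquad\text{and}\qquad|MF|\le1\ \text{ on }Q_{R/2}.$$

*Proof.* For $(t,y)\in K_R$, let $\Pi(t,y)$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $F(t,y,k)$, $k\in\mathcal S$. It is Borel in $(t,y)$ and has rank at most $N$. Hence the matrix $H=I-\operatorname{avg}_{K_R}\Pi$ satisfies

$$0\le H\le I,\qquad\operatorname{tr}H\ge n-N.\tag{4.2}$$

Fix $(s,z)\in Q_{R/2}$ and write $F(s,z)=|F(s,z)|\,e$ with $|e|=1$. Put $\varphi=1-|\Pi e|^2$ on $K_R$ and $\varphi=0$ elsewhere. Then $\operatorname{avg}_{K_R}\varphi=\langle He,e\rangle$. For $(t,y)\in K_R$ and every regime $k$,

$$\langle e,F(t,y,k)\rangle=\langle\Pi(t,y)e,F(t,y,k)\rangle\le|\Pi(t,y)e|\le1-\tfrac12\varphi(t,y).\tag{4.3}$$

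The right side does not involve $k$, and this is why the switching plays no role. Elsewhere we use $\langle e,F\rangle\le1$. For $t\in I_R$, (4.1) now gives

$$|F(s,z)|\le1-\tfrac12E_{s,z}\big[\varphi(t,X(t))\,I\{t<\tau_{3R/4}\}\big].$$

Averaging over $t$ and applying Lemma 3.1, we obtain

$$|F(s,z)|\le1-\tfrac{c_0}{2}\langle He,e\rangle^\kappa.$$

The matrix $H$ does not depend on $(s,z)$, so Lemma A.1 supplies the required $M$. $\square$

**Theorem 4.1 (Hölder estimate of finite rank).** *Let Assumption 3.1 hold on $B_R$. Let $n>N$ and $0<r\le R$.*

(i) *If $f_1,\dots,f_n$ are harmonic in $Q_R$ and bounded by one, then for all $\zeta_1,\dots,\zeta_n\in Q_r$,*

$$\big|\det[f_i(\zeta_j)]\big|^{1/n}\le2\sqrt n\,(r/R)^{\gamma_n}.\tag{4.4}$$

(ii) *There are $m<n$ points $\zeta_1,\dots,\zeta_m\in Q_r$ and functions $h_1,\dots,h_m$, harmonic in $Q_R$ and bounded by $2$ on $Q_r$, such that every $f$ harmonic in $Q_R$ satisfies*

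$$\sup_{Q_r}\Big|f-\sum_{j=1}^mf(\zeta_j)h_j\Big|\le4\sqrt n\,(r/R)^{\gamma_n}\sup_{Q_R}|f|.$$

*Proof.* Choose the integer $\ell\ge0$ with $2^{-\ell-1}<r/R\le2^{-\ell}$. Start with $F=n^{-1/2}(f_1,\dots,f_n)'$ and apply Lemma 4.1 $\ell$ times, each time to the function produced by the previous step. This gives a matrix $M$ with $\det M\ge2^{\ell n\gamma_n}$ and $|MF|\le1$ on $Q_r$. Hadamard's inequality for the vectors $MF(\zeta_j)$ yields

$$\big|\det[f_i(\zeta_j)]\big|^{1/n}\le\sqrt n\,2^{-\ell\gamma_n}\le2\sqrt n\,(r/R)^{\gamma_n}.$$

This is (i). Part (ii) follows from Lemma A.2, applied to the evaluations at points of $Q_r$. $\square$

The choice $n=N+1$ gives (1.4). For $N=1$, $n=2$ and $f_2=1$, (4.4) reads $|f_1(\zeta_1)-f_1(\zeta_2)|\le8(r/R)^{2\gamma_2}$, which is the Hölder estimate of [19].

For $a\ge0$, let $\mathcal H_a$ be the space of functions that are harmonic in every $Q_R$ and satisfy $\sup_{Q_R}|f|=O(R^a)$ as $R\to\infty$. It contains the time-independent harmonic functions of that growth.

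**Theorem 4.2 (Liouville theorem).** *Let Assumption 3.1 hold on every ball with $b_0=0$. For $0\le a<c_1$,*

$$\dim\mathcal H_a\le\frac{N}{1-(a/c_1)^{1/\kappa}}.$$

*In particular, $\dim\mathcal H_a\le N$ if $a<c_1(N+1)^{-\kappa}$.*

*Proof.* Suppose that $f_1,\dots,f_n\in\mathcal H_a$ are linearly independent and $n>N$. There are points $\zeta_1,\dots,\zeta_n$, lying in some $Q_r$, with $\det[f_i(\zeta_j)]\ne0$. By (4.4), this determinant is $O(R^{n(a-\gamma_n)})$ as $R\to\infty$. Hence $\gamma_n\le a$, which is the stated bound on $n$. $\square$

The bound $N$ is attained when there is no switching. Example 2.2 shows that it can fail once $a$ exceeds a negative power of $N$.

**Corollary 4.1.** *In Theorem 4.2, suppose also that the laws $P_{s,z}$ form a Borel strong Markov family, not necessarily homogeneous in time. Then, for every initial law, the tail $\sigma$-field of $Z$ is generated, up to null sets, by a partition into at most $N$ events.*

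*Proof.* For a tail event $A$, the function $f_A(s,z)=P_{s,z}(A)$ belongs to $\mathcal H_0$. By martingale convergence, $f_A(j,Z(j))\to I_A$ a.s. along the integers. Disjoint tail events of positive probability therefore give linearly independent elements of $\mathcal H_0$, so there are at most $N$ of them. $\square$

## 5. Ergodicity and Slow Modes

We now allow a drift and impose a stability condition on all the hybrid diffusions under consideration.

**(C1)** There are a Borel function $w:\mathcal Z\to[0,\infty)$ and constants $p\ge1$, $q>0$, $R_0>0$ such that:

(i) $E\,w(Z(t))\le e^{-qt}w(z)+p$ for all $t\ge0$, when $Z$ starts at $(0,z)$;

(ii) $w(x,k)>2p$ for all $(x,k)\in\mathcal Z$ with $|x|\ge R_0/2$;

(iii) Assumption 3.1 holds on $B_{R_0}$.

For the model (1.1)–(1.2), this follows by Itô's formula from the Lyapunov condition of the same name in [13]. If it comes from a Lyapunov function of $x$ alone, it holds with the same constants for every switching rule.

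Write $I_0=I_{R_0}$ and $K_0=K_{R_0}$.

**Lemma 5.1.** *Assume (C1). Let $Z$ start at $(0,z)$, let $T\ge0$, and let $\varphi:K_0\to[0,1]$ be universally measurable, extended by zero. Then*

$$\operatorname*{avg}_{s\in I_0}E\,\varphi(s,X(T+s))\ge\frac{c_0}2\Big(\operatorname*{avg}_{K_0}\varphi\Big)^\kappa-e^{-qT}w(z).$$

*Proof.* We may replace $\varphi$ by a Borel minorant equal to it a.e. By Markov's inequality, $w(Z(T))\le2p$ with probability at least $\frac12-e^{-qT}w(z)$. On this event $X(T)\in B_{R_0/2}$, and Lemma 3.1 applies to $X(T+\cdot)$. $\square$

For the rest of this section, $Z$ is a time-homogeneous Markov process whose law is a Borel function of the initial state. No Feller property is assumed. Its semigroup $P_t$ acts on the space $\mathcal B_w$ of Borel functions with finite norm $\|f\|_w=\sup|f|/(1+w)$.

**Theorem 5.1.** *Assume (C1). There are $c,C>0$, depending only on $d,\nu,b_0,p,q,R_0$, such that the following holds with*

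$$\omega=\frac{c\,N^{-\kappa}}{\log(N+1)}.$$

*For every $t\ge0$ there are $m\le N$ states $z_j$ and functions $\psi_j$ with $\|\psi_j\|_w\le2$ such that*

$$\Big\|P_tf-\sum_{j=1}^mP_tf(z_j)\,\psi_j\Big\|_w\le CN^{\kappa+1/2}e^{-\omega t}\|f\|_w,\qquad f\in\mathcal B_w.\tag{5.1}$$

*Proof.* As in [15], we use a weight with a small parameter. Let

$$n=N+1,\qquad\gamma=\gamma_n,\qquad\beta=\frac\gamma{6p},\qquad w_\beta=1+\beta w.$$

Define $T$ by $e^{-qT}=\beta/2$, and put $T_1=T+R_0^2$. We claim that for every Borel $F:\mathcal Z\to\mathbb R^n$ with $|F|\le w_\beta$ there is a matrix $\widetilde M$ with

$$\det\widetilde M\ge e^{n\gamma/2},\qquad|\widetilde MP_{T_1}F|\le w_\beta.\tag{5.2}$$

For $s\in I_0$ let $F_s=P_{R_0^2-s}F$, so that $|F_s|\le1+\beta p+\beta w$. Let $\Pi(s,y)$ be the projection onto the span of the $F_s(y,k)$, $k\in\mathcal S$. Then $H=I-\operatorname{avg}_{K_0}\Pi$ satisfies (4.2).

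Fix $z$ and write $\xi=P_{T_1}F(z)=|\xi|e$ with $|e|=1$. Put $\varphi=1-|\Pi e|^2$ on $K_0$ and $\varphi=0$ elsewhere. As in (4.3),

$$\langle e,F_s(y,k)\rangle\le1-\tfrac12\varphi(s,y)+\beta p+\beta w(y,k).$$

For every $s\in I_0$ we have $\xi=E_zF_s(Z(T+s))$. Averaging over $s$ and using Lemma 5.1 and (C1), we get

$$\begin{aligned}|\xi|&\le1-\tfrac{c_0}4\langle He,e\rangle^\kappa+2\beta p+\big(\tfrac12+\beta\big)e^{-qT}w(z)\\&\le\Big(1-\tfrac{c_0}4\langle He,e\rangle^\kappa\Big)(1+3\beta p)\,w_\beta(z).\end{aligned}$$

The second inequality holds because the first factor is at least $\frac34$ and $(\frac12+\beta)e^{-qT}\le\beta/2$. Let $M$ be given by Lemma A.1. Since $3\beta p=\gamma/2$, the matrix $\widetilde M=M/(1+3\beta p)$ satisfies (5.2).

Now let $\|f_i\|_w\le1$ for $i\le n$, and write $t=\ell T_1+t'$ with $\ell$ an integer and $0\le t'<T_1$. The function

$$F=\frac{\beta}{(1+p)\sqrt n}\,(P_{t'}f_1,\dots,P_{t'}f_n)'$$

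satisfies $|F|\le w_\beta$. Apply (5.2) $\ell$ times, and then Hadamard's inequality. Since $w_\beta\le1+w$, for all $z_1,\dots,z_n$ we obtain

$$\Big|\det\Big[\frac{P_tf_i(z_j)}{1+w(z_j)}\Big]\Big|^{1/n}\le\frac{(1+p)\sqrt n}{\beta}\,e^{-\ell\gamma/2}\le CN^{\kappa+1/2}e^{-\gamma t/(2T_1)}.$$

Here $T_1\le C\log(N+1)$. Lemma A.2, applied to the functionals $f\mapsto P_tf(z)/(1+w(z))$, gives (5.1) with $\psi_j=P_th_j/(1+w(z_j))$. $\square$

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, the spectrum of $P_1$ on the complexification of $\mathcal B_w$ meets $\{|\lambda|>e^{-\omega}\}$ in at most $N$ eigenvalues, counted with algebraic multiplicity. Invariant probability measures exist, and they span a space of dimension at most $N$.*

*Proof.* By (5.1), the essential spectral radius of $P_1$ is at most $e^{-\omega}$. The spectrum beyond that radius therefore consists of isolated eigenvalues of finite multiplicity. Suppose their total multiplicity exceeds $N$. Then there are $\omega'<\omega$ and a subspace of dimension greater than $N$ on which $\|P_jf\|_w\ge c'e^{-\omega'j}\|f\|_w$ for all integers $j\ge0$. For each $j$, this subspace contains some $f\ne0$ for which the sum in (5.1) vanishes at $t=j$. This contradicts (5.1) for large $j$.

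The operator $P_1$ is power bounded and quasi-compact, so its Cesàro means converge in norm [23]. The limit $P_\infty$ is a Markov kernel, and its range is the fixed space of $P_1$, of dimension at most $N$. Each measure $\int_0^1\delta_zP_\infty P_t\,dt$ is invariant. Every invariant probability measure $\mu$ satisfies $\mu=\mu P_\infty$, which gives the bound on the dimension. $\square$

## 6. Ergodic Control

We describe a policy by the law it induces. Let $\Omega$ be the Polish space of paths $(Z,J)$, where $Z$ is right continuous with left limits in $\mathbb R^d\times\mathcal S$, and $J$ is nondecreasing and 1-Lipschitz with $J(0)=0$. The coordinate $J(t)$ is the cost accumulated up to time $t$, for a bounded running cost normalized to lie in $[0,1]$. Let $\mathfrak F_t$ be the canonical filtration, completed when necessary, and let

$$\Theta_t(Z,J)=\big(Z(t+\cdot),\,J(t+\cdot)-J(t)\big).$$

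For each $z\in\mathcal Z$ we are given a nonempty set $\mathcal P(z)$ of laws on $\Omega$. Under each of them, $Z$ has the law of a hybrid diffusion started at $(0,z)$. A *selection* is a universally measurable map $z\mapsto\pi(z)\in\mathcal P(z)$.

**Assumption 6.1.**

(i) *The set $\{(z,P):P\in\mathcal P(z)\}$ is analytic.*

(ii) *If $P\in\mathcal P(z)$ and $t\ge0$, the conditional law of $\Theta_t$ given $\mathfrak F_t$ belongs to $\mathcal P(Z(t))$, $P$-a.s.*

(iii) *Let $0=t_1<t_2<\cdots$ be finitely many times, or a sequence tending to infinity, and let $\pi_i$ be selections. The law that starts at $z$ and follows $\pi_i(Z(t_i))$ from time $t_i$ until the next of these times belongs to $\mathcal P(z)$.*

These are the usual hypotheses of dynamic programming. They hold for controlled martingale problems [11], and in particular for the relaxed weak formulation of (1.1)–(1.2). They allow the control to act on $\sigma$, and they require no communication between regimes.

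For Borel $\Phi:\Omega\to[0,1]$, let

$$V[\Phi](z)=\inf_{P\in\mathcal P(z)}E^P\Phi.$$

This function is universally measurable, and $\varepsilon$-optimal selections exist for every $\varepsilon>0$ [2, Propositions 7.47 and 7.50]. The finite-horizon and discounted costs are

$$A_T=\frac{J(T)}T,\qquad A^\alpha=\alpha\int_0^\infty e^{-\alpha t}\,dJ(t).$$

**Theorem 6.1.** *Let Assumption 6.1 hold, and let (C1) hold for all the laws in the sets $\mathcal P(z)$. There are a universally measurable $g:\mathcal Z\to[0,1]$ and a set $\mathcal R$ of at most $N$ numbers with the following properties.*

(i) *$V[A_T]\to g$ as $T\to\infty$ and $V[A^\alpha]\to g$ as $\alpha\to0$, uniformly on each sublevel set of $w$.*

(ii) *Under every $P\in\mathcal P(z)$, the sequence $g(Z(j))$, $j=1,2,\dots$, converges a.s. to a random variable $G$ with values in $\mathcal R$. Moreover $E^PG\ge g(z)$ and*

$$\liminf_{T\to\infty}\frac{J(T)}T\ge G\quad\text{a.s.}$$

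(iii) *For every $z$ and $\varepsilon>0$ there is $P\in\mathcal P(z)$ with $E^PG\le g(z)+\varepsilon$ and*

$$\lim_{T\to\infty}\frac{J(T)}T=G\quad\text{a.s.}$$

Thus $g$ is the optimal expected cost whether a path is charged its lower or its upper average. If $g$ is constant, (ii) and (iii) give almost sure optimality in the strong sense of [13]. The policy constructed here is in general not stationary.

The hypotheses of the theorem are in force for the rest of the section. Put $\|h\|_*=\sup|h|/(1+\sqrt w)$. For uniformly bounded functions, convergence in this norm is the same as uniform convergence on the sublevel sets of $w$. By (C1),

$$E^P\big[1+\sqrt{w(Z(t))}\big]\le\chi(z):=(1+\sqrt p)\big(1+\sqrt{w(z)}\big).\tag{6.1}$$

Call $\Phi$ *$\delta$-slow* if $|\Phi\circ\Theta_t-\Phi|\le\delta t$ for all $t\ge0$. The cost $A_T$ is $T^{-1}$-slow, and $A^\alpha$ is $\alpha$-slow. For integers $m\le n$, the cost

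$$\Psi_{m,n}=\max\{A_m,A_{m+1},\dots,A_n\}$$

is $m^{-1}$-slow. If $\Phi$ is $\delta$-slow and $f=V[\Phi]$, then for all $P\in\mathcal P(z)$ and $t\ge0$,

$$f(z)-\delta t\le E^Pf(Z(t))\le E^P[\Phi\circ\Theta_t]\le E^P\Phi+\delta t.\tag{6.2}$$

To obtain the first inequality, follow $P$ until time $t$ and then a nearly optimal selection. The second is a consequence of Assumption 6.1(ii).

The following lemma supplies the compactness that the Harnack inequality provides in [13].

**Lemma 6.1.** *If $\Phi_i$ is $\delta_i$-slow and $\delta_i\to0$, then a subsequence of $V[\Phi_i]$ converges in $\|\cdot\|_*$.*

*Proof.* Let $\beta,\delta\in(0,1)$, and define $T$ by $e^{-qT}=\beta^2$. For two $\delta$-slow costs $\Phi,\Phi'$, put

$$h=V[\Phi]-V[\Phi'],\qquad\mu=\sup_{\mathcal Z}\big(|h|-\beta w\big),\qquad\varphi(y)=\Big(\mu-\max_k|h(y,k)|\Big)^+.$$

Here $y\in B:=B_{R_0/2}$, and $\varphi=0$ off $B$. We claim that

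$$\frac{c_0}2\Big(\operatorname*{avg}_B\varphi\Big)^\kappa\le\beta(p+2)+2\delta(1+T+R_0^2).\tag{6.3}$$

This is trivial if $\mu\le0$. Otherwise choose $z$ with $|h(z)|-\beta w(z)>\max\{\mu-\delta,0\}$. Then $w(z)<1/\beta$, and by symmetry we may assume $h(z)>0$. Let $P\in\mathcal P(z)$ be $\delta$-optimal for $\Phi'$. By (6.2), for all $t$,

$$\mu-\delta\le h(z)\le E^Ph(Z(t))+\delta(1+2t).$$

Also $h(y,k)\le\mu+\beta w(y,k)-\varphi(y)$ on $\mathcal Z$. For $s\in I_0$ it follows that

$$E^P\varphi(X(T+s))\le\beta(p+1)+2\delta(1+T+R_0^2).$$

Lemma 5.1 now gives (6.3).

Fix $\eta\in(0,1)$ and $R\ge1$, and let $n_0=\lceil1/\eta\rceil^N+1$. Choose first $\beta\le\eta/R$ and then $\delta$ so small that (6.3) forces $\operatorname{avg}_B\varphi<\eta/n_0^2$. Let $f_1,\dots,f_{n_0}$ be the values of any $n_0$ $\delta$-slow costs. By Markov's inequality there is a point $y\in B$ at which $\varphi(y)<\eta$ for every pair of them.

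Two of the $n_0$ vectors $(f_i(y,k))_{k\in\mathcal S}\in[0,1]^N$ differ by at most $\eta$ in each coordinate. For that pair $\mu<2\eta$, so the two functions differ by at most $3\eta$ on $\{w\le R\}$.

Hence the sequence $V[\Phi_i]$ has no infinite subsequence whose terms are pairwise more than $3\eta$ apart on $\{w\le R\}$. It is therefore totally bounded on each sublevel set, and a diagonal argument completes the proof. $\square$

Define $g=\liminf_{n\to\infty}V[A_n]$, with $n$ running through the integers. The use of Birkhoff's theorem in the next proof is adapted from [22].

**Lemma 6.2.** *We have $\sup_{n\ge m}\|V[\Psi_{m,n}]-g\|_*\to0$ as $m\to\infty$. Moreover, $g(Z(t))$ is a submartingale under every $P\in\mathcal P(z)$.*

*Proof.* Let $f_i=V[\Psi_{m_i,n_i}]$ converge to $f$ in $\|\cdot\|_*$, where $m_i\to\infty$. By Lemma 6.1, the first assertion follows if we show that $f=g$. Since $f_i\ge V[A_{m_i}]$, we have $f\ge g$. Passing to the limit in (6.2) gives

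$$f(z)\le E^Pf(Z(t)),\qquad P\in\mathcal P(z),\ t\ge0.\tag{6.4}$$

Fix $z$. Choose integers $T_j\to\infty$ and laws $P^{(j)}\in\mathcal P(z)$ under which $E A_{T_j}\to g(z)$. Put $a_s=J(s+1)-J(s)$. Let $\mu_j$ be the law of $(a_s,a_{s+1},\dots)$ under $P^{(j)}$, with $s$ chosen independently and uniformly from $\{0,\dots,T_j-1\}$. Along a subsequence, $\mu_j$ converges weakly to a shift-invariant law $\mu$ on $[0,1]^{\mathbb N}$ whose coordinates have mean $g(z)$.

Each $\Psi_{m,n}$ is a continuous function of the sequence $(a_s)$. By (6.4), (6.1) and (6.2), under every $P^{(j)}$,

$$f(z)\le E\big[\Psi_{m_i,n_i}\circ\Theta_s\big]+\chi(z)\|f-f_i\|_*.$$

Average over $s$ and let $j\to\infty$. This gives

$$f(z)\le\int\sup_{n\ge m_i}A_n\,d\mu+\chi(z)\|f-f_i\|_*.$$

By Birkhoff's theorem and bounded convergence, the integral tends to $g(z)$ as $i\to\infty$. Thus $f=g$. The submartingale property follows from (6.4) and Assumption 6.1(ii). $\square$

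In particular $\|V[A_n]-g\|_*\to0$, since $A_n=\Psi_{n,n}$.

**Lemma 6.3.** *For every $\varepsilon>0$ there is an integer $m$ with the following property. For every integer $L\ge m$, some selection $\pi$ satisfies*

$$E^{\pi(z)}\max\big\{\Psi_{m,L},\,g(Z(L))\big\}\le g(z)+\varepsilon\big(1+\sqrt{w(z)}\big),\qquad z\in\mathcal Z.$$

*Proof.* Choose $m$ so that $\|V[\Psi_{m,n}]-g\|_*\le\varepsilon/3$ for all $n\ge m$. Given $L$, let $\pi$ be an $\varepsilon/3$-optimal selection for $\Psi_{m,L+n}$, with $n$ to be chosen. We have

$$\Psi_{m,L+n}\ge\max\{\Psi_{m,L},\,A_n\circ\Theta_L\}-L/n.$$

Conditioning on $\mathfrak F_L$ and using Jensen's inequality,

$$E^{\pi(z)}\max\big\{\Psi_{m,L},\,V[A_n](Z(L))\big\}\le g(z)+\tfrac{2\varepsilon}3\big(1+\sqrt{w(z)}\big)+L/n.$$

Replacing $V[A_n]$ by $g$ changes the left side by at most $\chi(z)\|V[A_n]-g\|_*$. The lemma follows for large $n$. $\square$

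*Proof of Theorem 6.1.* Since $|A_T-A_{\lfloor T\rfloor}|\le1/\lfloor T\rfloor$, integer horizons suffice. Let $P\in\mathcal P(z)$. The bounded submartingale $g(Z(t))$ converges to some $G$, a.s. along the integers and in $L^1$ as $t\to\infty$. Clearly $E^PG\ge g(z)$.

*Step 1: $G$ takes at most $N$ values.* For $\rho\in[0,1]$ put

$$\Delta(\rho)=\operatorname*{avg}_{y\in B_{R_0/2}}\ \min_k|g(y,k)-\rho|,\qquad\mathcal R=\{\rho:\Delta(\rho)=0\}.$$

The function $\Delta$ is continuous. Each element of $\mathcal R$ occurs among the $N$ numbers $g(y,k)$ for a.e. $y$, so $\mathcal R$ has at most $N$ elements.

Apply Lemma 5.1 to the conditional law of $\Theta_j$ given $\mathfrak F_j$, with $\varphi(y)=\min_k|g(y,k)-g(Z(j))|$. Taking expectations,

$$\operatorname*{avg}_{s\in I_0}E^P\big|g(Z(j+T+s))-g(Z(j))\big|\ge\frac{c_0}2E^P\big[\Delta(g(Z(j)))^\kappa\big]-e^{-qT}\big(w(z)+p\big).$$

The left side tends to zero as $j\to\infty$. Letting then $T\to\infty$ gives $\Delta(G)=0$ a.s.

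*Step 2: the lower bound.* Fix an integer $L$ with $e^{-qL}\le\frac12$, and let $Y_j=\sqrt{w(Z(jL))}$. These variables are bounded in $L^2$, and

$$E^P[Y_{j+1}\mid\mathfrak F_{jL}]\le Y_j/\sqrt2+\sqrt p.$$

The strong law for martingale differences gives $\limsup_nn^{-1}\sum_{j<n}Y_j\le4\sqrt p$ a.s. Next,

$$E^P[A_L\circ\Theta_{jL}\mid\mathfrak F_{jL}]\ge V[A_L](Z(jL))\ge g(Z(jL))-\|V[A_L]-g\|_*(1+Y_j).$$

Since $A_{nL}=n^{-1}\sum_{j<n}A_L\circ\Theta_{jL}$, the same strong law yields

$$\liminf_{T\to\infty}A_T\ge G-(1+4\sqrt p)\,\|V[A_L]-g\|_*\quad\text{a.s.}$$

Letting $L\to\infty$ completes the proof of (ii).

*Step 3: a nearly optimal policy.* Let $m_i$ be given by Lemma 6.3 for $\varepsilon_i=2^{-i}\varepsilon/\chi(z)$. Put $L_i=\max\{m_i,\,i\,m_{i+1}\}$, and let $\pi_i$ be the corresponding selection. Set $t_1=0$ and $t_{i+1}=t_i+L_i$, so that $m_i/t_i\to0$. Let $P$ be the law given by Assumption 6.1(iii).

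Write $G_i=g(Z(t_i))$ and $\Psi_i=\Psi_{m_i,L_i}\circ\Theta_{t_i}$. By Lemma 6.3 and (6.1),

$$E^P\max\{\Psi_i,G_{i+1}\}\le E^PG_i+2^{-i}\varepsilon.$$

Summing over $i$ shows that $E^PG\le g(z)+\varepsilon$. Since $E^PG_{i+1}\ge E^PG_i$, we also get $E^P(\Psi_i-G_{i+1})^+\le2^{-i}\varepsilon$. Hence $\limsup_i\Psi_i\le G$ a.s.

For an integer $T\in[t_i,t_{i+1}]$, the definition of the $\Psi_j$ gives

$$J(T)\le\sum_{j<i}L_j\Psi_j+(T-t_i)\Psi_i+m_i.$$

Therefore $\limsup_TA_T\le G$ a.s. Together with (ii), this proves (iii).

*Step 4: convergence of the values.* Lemma 6.2 gives the assertion on $V[A_T]$. Integration by parts shows that

$$A^\alpha=\alpha^2\int_0^\infty te^{-\alpha t}A_t\,dt.$$

Since $E^PA_t\ge V[A_t](z)\to g(z)$, we obtain $\liminf_{\alpha\to0}V[A^\alpha](z)\ge g(z)$. Under the law of Step 3, $A^\alpha\to G$ a.s., so $\limsup_{\alpha\to0}V[A^\alpha](z)\le g(z)+\varepsilon$. Thus $V[A^\alpha]\to g$ pointwise, and Lemma 6.1 makes the convergence uniform on sublevel sets. $\square$

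*Remark 6.1.* One cannot take $\varepsilon=0$ in (iii), even with smooth rates and a compact action set. Let $X$ be an Ornstein–Uhlenbeck process and $N=3$. Let the only nonzero rates be $\lambda_{12}=u$ and $\lambda_{13}=u^2$, with $u\in[0,1]$. Let the running cost be 0 in regime 2 and 1 otherwise. Small constant controls show that $g=0$ in regime 1. But every policy that can reach regime 2 from there also reaches regime 3 with positive probability.

## 7. Conclusions

For a nondegenerate diffusion, the finiteness of the set of regimes is enough to support a regularity theory. Harmonic functions approach a space of dimension at most $N$ at a Hölder rate that does not depend on the switching. The same number bounds the dimension of the slowly growing harmonic functions when there is no drift. Under the Lyapunov condition (C1), it also bounds the number of slow modes and the number of limiting costs in the ergodic control problem.

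We have not determined the best power of $N$ in the exponent. The control theorem does not provide stationary policies, and it does not cover unbounded costs or the near-monotone case of [13]. Degenerate noise and switches that reset the continuous state are also outside its scope.

## References

1. A. Arapostathis, M. K. Ghosh and S. I. Marcus, *Harnack's inequality for cooperative weakly coupled elliptic systems*, Comm. Partial Differential Equations **24** (1999), 1555–1571.
2. D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.
3. D. Blackwell, *Finite non-homogeneous chains*, Ann. of Math. **46** (1945), 594–599.
4. R. Buckdahn, D. Goreac and M. Quincampoix, *Existence of asymptotic values for nonexpansive stochastic control systems*, Appl. Math. Optim. **70** (2014), 1–28.
5. J. Busca and B. Sirakov, *Harnack type estimates for nonlinear elliptic systems and applications*, Ann. Inst. H. Poincaré Anal. Non Linéaire **21** (2004), 543–590.
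6. X. Chen, Z.-Q. Chen, K. Tran and G. Yin, *Properties of switching jump diffusions: maximum principles and Harnack inequalities*, Bernoulli **25** (2019), 1045–1075.
7. Z.-Q. Chen and X. Meng, *Harnack inequality for weakly coupled nonlocal systems*, arXiv:2410.10188.
8. Z.-Q. Chen and Z. Zhao, *Harnack principle for weakly coupled elliptic systems*, J. Differential Equations **139** (1997), 261–282.
9. H. Cohn, *On the tail σ-algebra of the finite inhomogeneous Markov chains*, Ann. Math. Statist. **41** (1970), 2175–2176.
10. T. H. Colding and W. P. Minicozzi II, *Harmonic functions on manifolds*, Ann. of Math. **146** (1997), 725–747.
11. N. El Karoui and X. Tan, *Capacities, measurable selection and dynamic programming, Parts I and II*, arXiv:1310.3363 and arXiv:1310.3364.
12. J. Földes and P. Poláčik, *On cooperative parabolic systems: Harnack inequalities and asymptotic symmetry*, Discrete Contin. Dyn. Syst. **25** (2009), 133–157.
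13. M. K. Ghosh, A. Arapostathis and S. I. Marcus, *Ergodic control of switching diffusions*, SIAM J. Control Optim. **35** (1997), 1952–1988.
14. S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. **280** (2001), 47–51.
15. M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, Progr. Probab. **63**, Birkhäuser, Basel, 2011, 109–117.
16. N. V. Krylov, *Controlled Diffusion Processes*, Springer-Verlag, New York, 1980.
17. N. V. Krylov, *Nonlinear Elliptic and Parabolic Equations of the Second Order*, Reidel, Dordrecht, 1987.
18. N. V. Krylov, *Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients*, Discrete Contin. Dyn. Syst. Ser. B **17** (2012), 2073–2090.
19. N. V. Krylov and M. V. Safonov, *A certain property of solutions of parabolic equations with measurable coefficients*, Math. USSR-Izv. **16** (1981), 151–164.
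20. P. Li, *Harmonic sections of polynomial growth*, Math. Res. Lett. **4** (1997), 35–44.
21. J. Renault, *Uniform value in dynamic programming*, J. Eur. Math. Soc. **13** (2011), 309–330.
22. X. Venel and B. Ziliotto, *Pathwise uniform value in gambling houses and partially observable Markov decision processes*, arXiv:1505.07495.
23. K. Yosida and S. Kakutani, *Operator-theoretical treatment of Markoff's process and mean ergodic theorem*, Ann. of Math. **42** (1941), 188–228.

## Appendix

We prove the two algebraic facts used in Sections 4 and 5. The constants $c_0$, $\kappa$ and $\gamma_n$ are those of Lemma 3.1 and (3.1).

**Lemma A.1.** *Let $n>N$, and let $H$ be a symmetric $n\times n$ matrix with $0\le H\le I$ and $\operatorname{tr}H\ge n-N$. There is a matrix $M$ with $\det M\ge e^{n\gamma_n}$ such that $|M\xi|\le1$ whenever $\xi=|\xi|e$, $|e|=1$, and*

$$|\xi|\le1-\tfrac{c_0}4\langle He,e\rangle^\kappa.$$

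*Proof.* Put $\theta=1-N/n$ and $\delta=\frac{c_0}4(\theta/2)^{\kappa-1}\le\frac14$. Define

$$M=\exp(-\delta\theta/2)\,(I+2\delta H)^{1/2}.$$

For every $s\ge0$ we have $s^\kappa\ge(\theta/2)^{\kappa-1}(s-\theta/2)$, as one sees by treating $s\le\theta/2$ and $s>\theta/2$ separately. With $s=\langle He,e\rangle$, the hypothesis on $\xi$ therefore gives $|\xi|\le\exp(-\delta s+\delta\theta/2)$. Hence

$$|M\xi|^2=|\xi|^2\exp(-\delta\theta)(1+2\delta s)\le\exp(-2\delta s)(1+2\delta s)\le1.$$

For each eigenvalue $\lambda\in[0,1]$ of $H$,

$$\log(1+2\delta\lambda)\ge2\delta\lambda-2\delta^2\lambda^2\ge\tfrac32\delta\lambda.$$

Since $\operatorname{tr}H\ge n\theta$, it follows that

$$\log\det M\ge-\tfrac12n\delta\theta+\tfrac34n\delta\theta=\tfrac14n\delta\theta=n\gamma_n.\qquad\square$$

The second lemma is a form of the maximal volume principle; compare [14].

**Lemma A.2.** *Let $\{\ell_y\}_{y\in Y}$ be a bounded family of linear functionals on a normed space $\mathcal U$, and let $\eta>0$. Suppose that*

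$$\big|\det[\ell_{y_j}(f_i)]_{i,j\le n}\big|\le\eta^n$$

*for all $y_j\in Y$ and all $f_i$ in the unit ball. Then there are $m<n$ points $y_1,\dots,y_m\in Y$ and elements $h_1,\dots,h_m\in\mathcal U$ such that, for all $y\in Y$ and $f\in\mathcal U$,*

$$|\ell_y(h_j)|\le2,\qquad\Big|\ell_y(f)-\sum_{j=1}^m\ell_{y_j}(f)\,\ell_y(h_j)\Big|\le2\eta\|f\|.$$

*Proof.* Let $D_m<\infty$ be the supremum of the absolute values of such determinants of order $m$, with $D_0=1$. Since $D_n\le\eta^n$, there is a first $m<n$ with $D_{m+1}\le\eta D_m$. For this $m$ we have $D_m>0$. If $m=0$, the conclusion holds with an empty sum.

Otherwise choose $f_1,\dots,f_m$ in the unit ball and $y_1,\dots,y_m$ whose determinant $\Delta$ satisfies $|\Delta|\ge D_m/2$. Let $h_j$ be the element of the span of the $f_i$ with $\ell_{y_i}(h_j)=\delta_{ij}$. By Cramer's rule, $\Delta\,\ell_y(h_j)$ is the same determinant with $y_j$ replaced by $y$. Hence $|\ell_y(h_j)|\le2$.

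Finally let $\|f\|\le1$. The determinant of order $m+1$ formed from $f_1,\dots,f_m,f$ and $y_1,\dots,y_m,y$ equals

$$\Delta\cdot\Big(\ell_y(f)-\sum_{j=1}^m\ell_{y_j}(f)\,\ell_y(h_j)\Big).$$

Its absolute value is at most $D_{m+1}\le\eta D_m\le2\eta|\Delta|$. $\square$
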